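# HOW MANY CONTINUOUS PREDICTORS CAN A CATEGORICAL REGRESSION SPLINE CARRY?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the kernel-weighted tensor-product spline estimator of Ma, Racine & Yang (2012) when the number $q$ of continuous predictors is proportional to $\log n$. The univariate spline space and the number of categorical cells are fixed, and the design density is bounded above and below. We determine the pointwise and integrated conditional variances up to factors $n^{o(1)}$, simultaneously for all bandwidths. The integrated variance can diverge even when the number of coefficients is at most $n^{1-c}$. For uniform continuous predictors independent of the categorical ones, we find the exact exponential sample size at which the stochastic error becomes asymptotically normal with the usual standard error. The multilinear basis, for example, has $2^q$ coefficients, and the threshold for normality at all points is $(4/\sqrt e)^q$. The upper bounds rest on Cartan's extension theorem and remain valid when the Gram matrix is exponentially ill-conditioned.

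*Key words and phrases.* B-spline, curse of dimensionality, lower bound, tensor product.

## 1. BACKGROUND

Users of tensor-product splines must decide how many predictors their sample can support. Ma, Racine & Yang (2012), hereafter MRY, combine such splines with a categorical kernel and give a variance formula, a normal limit and an $L_2$ rate. Their theory keeps the number $q$ of continuous predictors fixed and allows $K=o(n/\log n)$ basis functions. In their Section 4 they attribute the cost of a large $q$ to lost degrees of freedom, and they suggest that large samples permit many more predictors than appear in their simulations. We ask how far $q$ can grow before the variance formula, the normal limit and the $L_2$ rate fail.

Existing conditions proceed through the Gram matrix. Huang (2003) treats splines in fixed dimension. Cohen, Davenport & Leviatan (2013), Belloni, Chernozhukov, Chetverikov & Kato (2015) and Chen & Christensen (2015) require $n$ to exceed, by a logarithmic factor, the largest squared length of the orthonormalized regressor vector. For the multilinear basis this quantity is $4^q$, whereas $K=2^q$. Bounds on the smallest eigenvalue alone need less; see Yaskov (2014), Koltchinskii & Mendelson (2015), Oliveira (2016) and Tropp (2025). Camaño, Epperly, Meyer & Tropp (2025) study random matrices with tensor-product structure, and Weinberger (2026) studies sampling thresholds on the Boolean cube. We know of no earlier determination of the variance exponent, or of the normality threshold, for tensor-product least squares.

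In this paper we find both, in terms of the univariate spline space alone. The threshold cannot be reached by bounding the smallest eigenvalue away from zero. For the multilinear basis, a uniform design and $n\approx2.5^q$, that eigenvalue is exponentially small, and yet the normal limit holds at every point.

Section 2 states the results and Section 3 treats cross-validated bandwidths. Section 4 works out examples and Section 5 concludes. The appendix contains the proofs.

## 2. METHODS AND MAIN RESULTS

We observe $n$ independent copies of $(Y,\mathbf X,\mathbf Z)$, where
$$Y=g(\mathbf X,\mathbf Z)+\sigma(\mathbf X,\mathbf Z)\varepsilon,$$
$\mathbf X\in[0,1]^q$, and $\mathbf Z=(Z_1,\dots,Z_r)$ takes values in a finite set $\mathcal D$.

Let $G$ be the space of splines of order $m\ge2$ on $[0,1]$ with $N\ge0$ equally spaced interior knots. Its dimension is $k=N+m$. The estimator does not depend on the basis, so we choose a basis $b(t)\in\mathbb R^k$ with $\int bb^T=I$. Put $\mathcal B(\mathbf x)=b(x_1)\otimes\cdots\otimes b(x_q)$ and $K=k^q$. For $\lambda\in[0,1]^r$ let $L(\mathbf Z,\mathbf z,\lambda)=\prod_s\lambda_s^{1(Z_s\ne z_s)}$. The MRY estimator is $\hat g(\mathbf x,\mathbf z)=\mathcal B(\mathbf x)^T\hat\beta(\mathbf z)$, where
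$$\hat\beta(\mathbf z)=\arg\min_\beta\sum_{i=1}^n\{Y_i-\mathcal B(\mathbf X_i)^T\beta\}^2L(\mathbf Z_i,\mathbf z,\lambda).\tag{1}$$

Let $v_n(\mathbf x,\mathbf z,\lambda)$ be the variance of $\hat g(\mathbf x,\mathbf z)$ given the design $(\mathbf X_i,\mathbf Z_i)_{i\le n}$. Let $\hat g_\varepsilon$ be the stochastic error, that is, $\hat g$ minus its mean given the design. MRY standardize by
$$\sigma_n^2(\mathbf x,\mathbf z)=n^{-1}\mathcal B(\mathbf x)^T\mathbf V^{-1}\Sigma\mathbf V^{-1}\mathcal B(\mathbf x),\qquad \mathbf V=E(L\mathcal B\mathcal B^T),\quad\Sigma=E(L^2\sigma^2\mathcal B\mathcal B^T).\tag{2}$$

We use the following assumptions, with positive constants that do not depend on $n$.

- (B1) $m$, $N$ and $\mathcal D$ are fixed, and $q^{-1}\log n\to\gamma\in(\log k,\infty)$.
- (B2) The density $p$ of $\mathbf X$ satisfies $c\le p\le C$, and $P(\mathbf Z=\mathbf z\mid\mathbf X)\ge c$ for all $\mathbf z\in\mathcal D$.
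- (B3) $c\le\sigma\le C$. Given $(\mathbf X,\mathbf Z)$, the noise $\varepsilon$ has mean zero, variance one and absolute moment of order $2+\delta$ at most $C$.
- (B4) $\mathbf X$ is uniform on $[0,1]^q$ and independent of $\mathbf Z$.

Under (B1), $K\le n^{1-c}$ for some $c>0$ and all large $n$. If instead $\gamma<\log k$, there are more coefficients than observations. Assumptions (B2) and (B3) are the bounds in MRY's (A2) and (A3), now required uniformly in $q$. Assumption (B4) holds in their simulations, and we need it only for the normal limit.

For a bounded function $f$ on $[0,1]$ define
$$H_f=\Big(\int bb^Te^{-f}\Big)^{-1},\qquad\kappa_f(t)=b(t)^TH_f\,b(t).$$
Write $\kappa=\kappa_0=\|b\|^2$ and $\bar\kappa=\max\kappa$. Under (B2) and (B3), the nominal variance (2) is of exact order $n^{-1}\prod_l\kappa(x_l)$, uniformly in $\lambda$.

Let $\mathcal P$ be the smallest convex set of pairs $(f,\tau)\in C[0,1]\times[0,\infty)$ that contains $(0,0)$ and is closed under the map
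$$(f,\tau)\longmapsto(\log\kappa_f,\ \tau+1).\tag{3}$$
This set depends only on $m$ and $N$. The map $f\mapsto\log\kappa_f$ is, up to normalization, the iteration used by Tyler (1987) for scatter matrices and by Donaldson (2009) for balanced metrics. Define
$$V_n(\mathbf x)=\sup_{(f,\tau)\in\mathcal P}\ n^{-1-\tau}\prod_{l=1}^q\kappa_f(x_l).\tag{4}$$

**THEOREM 1.** *Assume (B1)–(B3) and let $\epsilon>0$.*

*(i) With probability tending to one, (1) has a unique solution and $v_n(\mathbf x,\mathbf z,\lambda)\le n^\epsilon V_n(\mathbf x)$ for all $\mathbf x,\mathbf z,\lambda$.*

*(ii) For any nonrandom points $\mathbf x_n\in[0,1]^q$, with probability tending to one, $v_n(\mathbf x_n,\mathbf z,\lambda)\ge n^{-\epsilon}V_n(\mathbf x_n)$ for all $\mathbf z,\lambda$.*

*(iii) In probability, uniformly in $\mathbf z$ and $\lambda$,*
$$\frac1q\log\int v_n(\mathbf x,\mathbf z,\lambda)\,d\mathbf x\longrightarrow\sup_{(f,\tau)\in\mathcal P}\Big\{\log\int\kappa_f-(1+\tau)\gamma\Big\}.$$

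The integrated variance therefore tends to zero if $\gamma>\gamma_2$ and to infinity if $\gamma<\gamma_2$, where
$$\gamma_2=\sup_{(f,\tau)\in\mathcal P}\frac1{1+\tau}\log\int\kappa_f .$$

Say that the points $\mathbf x_n$ have *type* $Q$ if the empirical distribution of their $q$ coordinates converges weakly to $Q$. Put
$$\gamma(Q)=\sup_{(f,\tau)\in\mathcal P,\ \tau>0}\ \frac1\tau\int\log\frac{\kappa_f}{\kappa}\,dQ.$$

**THEOREM 2.** *Assume (B1)–(B3). Let $\mathbf x_n$ be nonrandom points of type $Q$, let $\mathbf z\in\mathcal D$, and let $\lambda=\lambda_n$ be any nonrandom bandwidths.*

*(i) If $\gamma>\gamma(Q)$ and (B4) holds, then $\hat g_\varepsilon(\mathbf x_n,\mathbf z)/\sigma_n(\mathbf x_n,\mathbf z)\to N(0,1)$ in distribution.*

*(ii) If $\gamma<\gamma(Q)$, then for some $c>0$, $v_n(\mathbf x_n,\mathbf z,\lambda)\ge n^c\sigma_n^2(\mathbf x_n,\mathbf z)$ with probability tending to one.*

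The threshold for validity at all points has a simpler form, which does not involve $\mathcal P$:
$$\gamma^*=\sup_{t\in[0,1]}\ \sup_{0<\theta\le1}\ \frac1\theta\log\frac{b(t)^T\big(\int bb^T\kappa^{-\theta}\big)^{-1}b(t)}{\kappa(t)}.\tag{5}$$

**THEOREM 3.** *For all $m\ge2$ and $N\ge0$, with $\delta_t$ the point mass at $t$,*
$$\sup_Q\gamma(Q)=\sup_t\gamma(\delta_t)=\gamma^*,\qquad \log k<\gamma_2\le\gamma^*<\log\bar\kappa .$$
*If $N=0$, then $\gamma^*\ge\gamma(\delta_1)\ge2\log m-1+1/m$. If moreover $m=2$, then $\gamma^*=\log4-1/2$.*

*Comments.* Under (B1)–(B4), the normal limit holds along every sequence of points if $\gamma>\gamma^*$, because every subsequence has a further subsequence with a type. If $\gamma<\gamma^*$, the standard error is too small by a power of $n$ at some diagonal point $(t,\dots,t)$. By the strict inequalities in Theorem 3, for every $m$ and $N$ the condition $K\log n=o(n)$ is too weak, and the condition $\bar\kappa^q\log n=o(n)$ is exponentially stronger than necessary.

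Formula (4) can be read as follows. The pair $(0,0)$ gives the nominal variance. An observation lying where the variance is much larger than one is fitted almost exactly, so it does little to determine the fit elsewhere. Discounting such observations raises the variance function, which in turn discounts more observations. The map (3) records one round of this feedback.

## 3. CROSS-VALIDATED CHOICE OF $\lambda$

MRY choose their bandwidths by leave-one-out cross-validation. For fixed $N$, that criterion is unchanged when each $Y_i$ is replaced by $Y_i+\mathcal B(\mathbf X_i)^T\beta$, since every leave-one-out residual is unchanged. Call a bandwidth selector *invariant* if it is unchanged by all such replacements.

**COROLLARY 1.** *Assume (B1)–(B3), with $\varepsilon\sim N(0,1)$ independent of $(\mathbf X,\mathbf Z)$. Let $\mathbf x_n$ be nonrandom points of type $Q$, where $\gamma<\gamma(Q)$. There is $c>0$ such that, for every $g$ and every invariant selector,*
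$$P\{|\hat g(\mathbf x_n,\mathbf z)-g(\mathbf x_n,\mathbf z)|\le n^c\sigma_n(\mathbf x_n,\mathbf z)\}\to0 .$$

Below the threshold, then, the coverage of the usual pointwise interval tends to zero, even when $g$ belongs to the spline space.

## 4. EXAMPLES

**4.1. The multilinear basis.** Let $m=2$ and $N=0$, assume (B2)–(B4), and let $n=\rho^{q+o(q)}$. Each property below holds when $\rho$ exceeds the stated value and fails when $\rho$ is smaller.

| Property | Critical $\rho$ |
|---|---|
| The estimator exists | $2$ |
| The integrated variance tends to zero | $e^{\gamma_2}\in(2.04,\ 7/3]$ |
| The stochastic error is asymptotically normal with variance (2) at all points | $4/\sqrt e\approx2.426$ |
| The variance tends to zero uniformly in $\mathbf x$ | $4$ |

In the third row, failure is meant in the sense of Theorem 2(ii) and Corollary 1. The smallest eigenvalue of $n^{-1}\sum_i\mathcal B(\mathbf X_i)\mathcal B(\mathbf X_i)^T$ is exponentially small whenever $\rho<4e^{-2\pi/(9\sqrt3)}\approx2.673$. These statements are verified at the end of the appendix.

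**4.2. The cubic basis.** MRY work with cubic splines, whose smallest tensor basis has $N=0$ and $K=4^q$. By Theorem 3, the standard error at the vertex $(1,\dots,1)$ is invalid whenever $4<\rho<16e^{-3/4}\approx7.56$. The required sample size thus exceeds $K^{1.45}$. For $N=0$ and large $m$, the corresponding power of $K$ approaches 2.

## 5. CONCLUDING REMARKS

When $q$ is of order $\log n$, counting coefficients understates the sample that a tensor-product spline needs, and no choice of categorical bandwidths repairs this. We have identified the variance exponent under bounded design densities, and the normality threshold under a uniform design.

Our positive results concern the stochastic error. This is the whole error if, for example, $g(\cdot,\mathbf z)$ is a tensor-product spline and $\lambda=0$. Otherwise the bias must be controlled separately. The lower bounds hold for every $g$. We have not treated growing or data-driven $N$, a growing number of cells, or $\gamma$ exactly at a threshold.

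## APPENDIX A.

Constants $c,C$ may change from line to line and never depend on $n$ or $q$. The symbol $\preceq$ denotes the positive semidefinite order. We identify $u\in\mathbb R^K$ with the function $u(\mathbf y)=u^T\mathcal B(\mathbf y)$, and we write $\mathcal B_i=\mathcal B(\mathbf X_i)$. Put
$$f^\oplus(\mathbf y)=\sum_lf(y_l),\qquad \|a\|_f^2=a^TH_f^{\otimes q}a=a^T\Big(\int e^{-f^\oplus}\mathcal B\mathcal B^T\Big)^{-1}a .$$

We use two elementary facts. First, if $f\le f'+s$ for a constant $s$, then $H_f\preceq e^sH_{f'}$. Second, for a positive weight $w$ and $a=\int\psi\mathcal B$, the Cauchy–Schwarz inequality gives
$$a^T\Big(\int w\mathcal B\mathcal B^T\Big)^{-1}a=\sup_{u\ne0}\frac{|\int\psi u|^2}{\int wu^2}\le\int\frac{|\psi|^2}{w}.\tag{A.1}$$
The same holds with sums in place of integrals.

**LEMMA A.1.** *(a) Every $(f,\tau)\in\mathcal P$ satisfies $0\le f\le\tau\log\bar\kappa$.*

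*(b) For each $s>\log k$ there is $\tau_0$ such that $H_f\preceq e^{\tau s}I$ for all $(f,\tau)\in\mathcal P$ with $\tau>\tau_0$.*

*(c) For each $s>\log k$ and $\epsilon>0$ there is a finite set $\mathcal N\subset\mathcal P$, containing $(0,0)$, such that for every $(f,\tau)\in\mathcal P$ some $(f',\tau')\in\mathcal N$ satisfies $e^{-\tau s}H_f\preceq e^{\epsilon}e^{-\tau's}H_{f'}$.*

*Proof.* Since $G$ contains the constants, $\kappa\ge1$. The pairs satisfying (a) therefore form a convex set that contains $(0,0)$ and is closed under (3). This proves (a).

For (b), fix $\nu\in(k,e^s)$. Following Kent & Tyler (1991), we minimize
$$\Lambda(H)=\nu\int\log(1+b^THb/\nu)-\log\det H$$
over positive definite $H$. To see that a minimizer exists, take $y_i\in((i-1)/k,i/k)$ for $i=1,\dots,k$. The $i$th B-spline is positive on $(0,1)\cap((i-m)/(N+1),i/(N+1))$, which contains $y_i$. By the Schoenberg–Whitney theorem (de Boor (2001)), this implies that $\Delta=\det[b(y_1),\dots,b(y_k)]\ne0$. Since $\Delta$ is piecewise polynomial, $\log|\Delta|$ is integrable over these intervals. Hadamard's inequality gives $\Delta^2\det H\le\prod_ib(y_i)^THb(y_i)$. Taking logarithms and averaging yields $\log\det H\le k\int\log(b^THb)+C$. Hence
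$$\Lambda(H)\ge(\nu-k)\int\log(1+b^THb/\nu)-C.$$
The right side tends to infinity with $\|H\|$, because a spline of unit norm has square at least $1/2$ on a set of measure at least $1/(2\bar\kappa)$. Also $\Lambda(H)\to\infty$ as $\det H\to0$. So a minimizer $H$ exists.

Its first-order condition says that $H=H_{f_*}$ for $f_*=\log(1+b^THb/\nu)\ge0$. Thus $\kappa_{f_*}\le\nu e^{f_*}$. The convex set of pairs with $f\le f_*+\tau\log\nu$ then contains $(0,0)$ and is closed under (3), so it contains $\mathcal P$. This gives $f\le\tau s$ for large $\tau$, and (b) follows.

For (c), use $(0,0)$ when $\tau>\tau_0$. By (a), the remaining matrices $e^{-\tau s}H_f$ lie in a compact set of positive definite matrices, so they have a finite net. □

The next three lemmas give the lower bound. For a subspace $\mathcal S\subset\mathbb R^K$ and $a\in\mathbb R^K$, define
$$\varphi_n(a,\mathcal S)=\min_{u\in\mathcal S,\ a^Tu=1}\sum_{i=1}^nu(\mathbf X_i)^2,\qquad D_f(a,\mathcal S)=\min_{u\in\mathcal S,\ a^Tu=1}\int u^2e^{-f^\oplus},$$
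with $\min\emptyset=\infty$. We omit $\mathcal S$ when it is $\mathbb R^K$. Note that $D_f(a)=\|a\|_f^{-2}$.

**LEMMA A.2.** *Let $u\in\mathcal S$ with $a^Tu=1$, and put $\mathcal S'=\mathcal S\cap a^\perp$ and $\eta(\mathbf y)=E\min\{1,\varphi_{2n}(\mathcal B(\mathbf y),\mathcal S')\}$. Then*
$$E\varphi_n(a,\mathcal S)\le4n\int u^2\eta\,p .$$

*Proof.* Fix a sample size $t\in(n,2n]$. Let $\Pi$ be the orthogonal projector of $\mathbb R^t$ onto the complement of $\{(u'(\mathbf X_i))_i:u'\in\mathcal S'\}$. Let $e=\Pi(u(\mathbf X_i))_i$. Then
$$\varphi_t(a,\mathcal S)=\|e\|^2=\sum_ie_iu(\mathbf X_i).$$
Deleting observation $t$ is the same as minimizing over an arbitrary change in coordinate $t$. Therefore
$$e_t^2=\Pi_{tt}\{\varphi_t(a,\mathcal S)-\varphi_{t-1}(a,\mathcal S)\}.$$
Moreover,
$$\Pi_{tt}=\min_{u'\in\mathcal S'}\Big[\{1-u'(\mathbf X_t)\}^2+\sum_{i<t}u'(\mathbf X_i)^2\Big]\le\min\{1,\varphi_{t-1}(\mathcal B_t,\mathcal S')\},$$
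so $E(\Pi_{tt}\mid\mathbf X_t)\le\eta(\mathbf X_t)$.

Let $\Phi_t=E\varphi_t(a,\mathcal S)$, which is finite and nondecreasing in $t$, and let $J=\int u^2\eta p$. By exchangeability and Cauchy–Schwarz,
$$\Phi_t^2=t^2[E\{e_tu(\mathbf X_t)\}]^2\le4n^2(\Phi_t-\Phi_{t-1})J .$$
If $\Phi_n=0$ there is nothing to prove. Otherwise $\Phi_{t-1}^{-1}-\Phi_t^{-1}\ge(4n^2J)^{-1}$. Summing over $n<t\le2n$ gives $\Phi_n^{-1}\ge(4nJ)^{-1}$. □

**LEMMA A.3.** *Fix a continuous $f$, an integer $j\ge1$ and $A>0$. There is $C$ such that, for every $q$ and every $\mathcal S$ of codimension at most $j$,*
$$D_f(\mathcal B(\mathbf y),\mathcal S)\le2\Big/\prod_l\kappa_f(y_l)$$
*outside a set of $\mathbf y$ of Lebesgue measure at most $Ce^{-Aq}$.*

*Proof.* Consider the unit vectors $e(t)=H_f^{1/2}b(t)/\kappa_f(t)^{1/2}$ and $e(\mathbf y)=\otimes_le(y_l)$. There is an orthogonal projector $\Pi$ of rank at most $j$ such that
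$$D_f(\mathcal B(\mathbf y),\mathcal S)^{-1}=\{1-\|\Pi e(\mathbf y)\|^2\}\prod_l\kappa_f(y_l).$$
Suppose that the set $\{\|\Pi e(\mathbf y)\|^2>1/2\}$ has measure $\mu>0$. Draw $\mathbf y,\mathbf y'$ independently and uniformly from it, and let $R=E\,e(\mathbf y)e(\mathbf y)^T$. Then $1/4\le\{\operatorname{tr}(\Pi R)\}^2\le j\operatorname{tr}R^2=jE\{e(\mathbf y)^Te(\mathbf y')\}^2$. By Jensen's inequality, for every integer $d\ge1$,
$$(4j)^{-d}\le E\{e(\mathbf y)^Te(\mathbf y')\}^{2d}\le\mu^{-2}\Big[\iint\{e(t)^Te(t')\}^{2d}dt\,dt'\Big]^q .$$
Since $G$ contains the linear functions, $b(t)$ and $b(t')$ are not parallel for $t\ne t'$. The double integral therefore tends to zero as $d\to\infty$. Choose $d$ to make it at most $e^{-2A}$. □

**LEMMA A.4.** *Assume (B2). For each $(f,\tau)\in\mathcal P$ and $j\ge0$ there is $C$ such that*
$$E\varphi_n(a,\mathcal S)\le Cn^{1+\tau}D_f(a,\mathcal S)$$
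*for all $n$, $q$, $a$ and all $\mathcal S$ of codimension at most $j$.*

*Proof.* Let $\mathcal P_0=\{(0,0)\}$, and let $\mathcal P_{d+1}$ be the convex hull of $(0,0)$ and the image of $\mathcal P_d$ under (3). These sets increase to $\mathcal P$. We argue by induction on $d$, for all $j$ at once. The case $d=0$ follows from $p\le C$.

Let $(f,\tau)=\sum_i\theta_i(\log\kappa_{f_i},1+\tau_i)$ be a finite sum with $(f_i,\tau_i)\in\mathcal P_d$, $\theta_i\ge0$ and $\sum_i\theta_i\le1$. We may assume that $D_f(a,\mathcal S)$ is finite and attained at $u$. Apply the induction hypothesis and Lemma A.3 to the space $\mathcal S'$ of Lemma A.2, whose codimension is at most $j+1$. Outside a set $F$ of measure at most $C(\max\kappa_f)^{-q}$,
$$\eta(\mathbf y)\le C\min\Big\{1,\ \min_i\frac{n^{1+\tau_i}}{\prod_l\kappa_{f_i}(y_l)}\Big\}\le Cn^\tau e^{-f^\oplus(\mathbf y)}.$$
The last step bounds a minimum by a weighted geometric mean. Also $u(\mathbf y)^2\le(\max\kappa_f)^q\int u^2e^{-f^\oplus}$ for every $\mathbf y$, so $\int_Fu^2\le CD_f(a,\mathcal S)$. Lemma A.2 completes the induction. □

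The upper bound needs a converse: a minimum of product weights must behave like the least favorable product weight. We use two classical results (Hörmander (1990), Sections 2.5 and 7.4).

- A logarithmically convex complete Reinhardt domain is a domain of holomorphy.
- (Cartan) Every holomorphic function on a closed complex submanifold of a domain of holomorphy extends holomorphically to the domain.

Extension of sections of degree $q$ at a cost $e^{\epsilon q}$ is a known device in arithmetic geometry; see Zhang (1995) and Bost (2004). Testing permutation-invariant operators on symmetric tensors of a doubled space is borrowed from quantum information theory.

**LEMMA A.5.** *Let $\mathcal C$ be the convex hull of finitely many continuous functions on $[0,1]$. Put*
$$w=\min_{h\in\mathcal C}e^{-h^\oplus},\qquad M=\int w\,\mathcal B\mathcal B^T.$$
*For every $\epsilon>0$ there is $C$ such that, for all $q$ and $a\in\mathbb R^K$,*
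$$a^TM^{-1}a\le Ce^{\epsilon q}\max_{h\in\mathcal C}\|a\|_h^2 .$$

*Proof.* It suffices to prove this with a fixed multiple of $\epsilon$ in the exponent.

*Step 1: discretization.* Approximate the generators of $\mathcal C$ within $\epsilon$ by step functions on a common partition. This changes each side by a factor of at most $e^{\epsilon q}$. On each interval of the partition, write $\int bb^T$ as a finite sum of matrices $u_ju_j^T$. Let $U$ be the $J\times k$ matrix whose rows are all the $u_j^T$, so that $U^TU=I$. We may now regard $\mathcal C$ as a compact convex subset of $\mathbb R^J$, with
$$H_h^{-1}=U^T\operatorname{diag}(e^{-h_j})U,\qquad M=(U^{\otimes q})^T\operatorname{diag}(w)U^{\otimes q},$$
where $w(j_1,\dots,j_q)=\min_{h\in\mathcal C}\exp(-\sum_lh_{j_l})$.

*Step 2: extension.* Define
$$\Omega=\Big\{\zeta\in\mathbb C^{J\times k}:\ \min_{h\in\mathcal C}\sum_{j,i}e^{-h_j}|\zeta_{ji}|^2<1\Big\},\qquad\mathcal U=\{US:S\in\mathbb C^{k\times k}\}.$$
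The set $\Omega$ is a bounded complete Reinhardt domain. Its logarithmic image is a projection of the convex set $\{(h,x):h\in\mathcal C,\ \sum_{j,i}e^{-h_j+2x_{ji}}<1\}$, and so is convex. By the two results above, restriction from holomorphic functions on $\Omega$ to those on $\Omega\cap\mathcal U$ is surjective. By the open mapping theorem for Fréchet spaces, it is an open map.

Consequently there is $C$ such that every holomorphic function bounded by 1 on $\Omega\cap\mathcal U$ has an extension bounded by $C$ on the compact set $e^{-\epsilon/2}\overline\Omega$. Suppose the function is a homogeneous polynomial of degree $q$. The degree-$q$ part of its extension is also an extension, and averaging over $\zeta\mapsto e^{\mathrm i\vartheta}\zeta$ shows that it obeys the same bound. Thus each homogeneous polynomial $P_0$ of degree $q$ on $\mathcal U$ has a homogeneous extension $P$ with
$$\sup_{\overline\Omega}|P|^2\le Ce^{\epsilon q}\sup_{\Omega\cap\mathcal U}|P_0|^2.\tag{A.2}$$
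Here $C$ does not depend on $q$.

*Step 3: a trace inequality.* Call a matrix between $q$-fold tensor powers *permutation-invariant* if it is unchanged when the factors are permuted simultaneously in its rows and columns. Let $\Pi$ be a real $K\times K$ matrix of this kind. Put
$$R=\max_{h\in\mathcal C}\operatorname{tr}(\Pi^TH_h^{\otimes q}\Pi),\qquad P_0(US)=\operatorname{tr}(\Pi^TS^{\otimes q}).$$
If $US\in\Omega$, then $\operatorname{tr}(S^*H_h^{-1}S)<1$ for some $h\in\mathcal C$. Cauchy–Schwarz then gives $|P_0(US)|^2\le R\{\operatorname{tr}(S^*H_h^{-1}S)\}^q\le R$.

Take $P$ from (A.2). It has a unique representation $P(\zeta)=\operatorname{tr}(F^T\zeta^{\otimes q})$ with $F$ a permutation-invariant $J^q\times k^q$ matrix. Restricting to $\mathcal U$ and using uniqueness gives $(U^{\otimes q})^TF=\Pi$.

An entry of $F$ is indexed by a sequence $((j_l,i_l))_{l\le q}$. The entry and the corresponding weight $w$ depend only on the array $\alpha=(\alpha_{ji})$ of counts in that sequence. There are $\mu_\alpha=q!/\prod\alpha_{ji}!$ sequences with counts $\alpha$, and the coefficient of $\zeta^\alpha$ in $P$ is $c_\alpha=\mu_\alpha F_\alpha$. Applying (A.1) to each column gives
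$$\operatorname{tr}(\Pi^TM^{-1}\Pi)\le\sum_\alpha\frac{|c_\alpha|^2}{\mu_\alpha w_\alpha}.$$

Given $\alpha$, let $h$ attain the minimum defining $w_\alpha$. The torus $|\zeta_{ji}|^2=e^{h_j}\alpha_{ji}/q$ lies in $\overline\Omega$, and on it $|\zeta^\alpha|^2=w_\alpha^{-1}\prod(\alpha_{ji}/q)^{\alpha_{ji}}$, with $0^0=1$. Cauchy's estimate yields
$$\frac{|c_\alpha|^2}{\mu_\alpha w_\alpha}\le\frac{Ce^{\epsilon q}R}{\mu_\alpha\prod(\alpha_{ji}/q)^{\alpha_{ji}}}\le Ce^{\epsilon q}(q+1)^{Jk}R .$$
The last step holds because the denominator is the modal probability of a multinomial law with at most $(q+1)^{Jk}$ outcomes. Summing over $\alpha$ gives $\operatorname{tr}(\Pi^TM^{-1}\Pi)\le Ce^{2\epsilon q}R$.

*Step 4: conclusion.* Let $\mathcal C'\subset\mathcal C$ be a finite $\epsilon$-net in the maximum norm, and put $T=Ce^{3\epsilon q}\sum_{h\in\mathcal C'}H_h^{\otimes q}$. By Step 3, $\operatorname{tr}\{\Pi^T(M^{-1}-T)\Pi\}\le0$ for every permutation-invariant $\Pi$. The projector onto the positive eigenspace of $M^{-1}-T$ is permutation-invariant, so it must vanish. Hence $M^{-1}\preceq T$, which proves the lemma. □

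**LEMMA A.6.** *Assume (B1) and let $\log k<s<\gamma$. There are finitely many pairs $(f_i,\tau_i)\in\mathcal P$ with $\tau_i\ge1$, among them $(\log\kappa,1)$, with the following property. Let $\mathcal C$ be the convex hull of $0$ and the functions $f_i-\tau_is$, and define $w,M$ as in Lemma A.5. Suppose $W=W(\mathbf X,\mathbf Z)$ satisfies $0\le W\le C$ and $E(W\mid\mathbf X=\mathbf y)p(\mathbf y)\ge\omega$ for a constant $\omega>0$. Then for each $\delta>0$,*
$$P\Big\{n^{-1}\sum_{j=1}^nW_j\mathcal B_j\mathcal B_j^T\succeq(1-\delta)\omega M\Big\}\to1 .$$

*Proof.* Choose $\epsilon$ with $s+2\epsilon<\gamma$. Let the pairs $(f_i,\tau_i)$ be the images under (3) of the set $\mathcal N$ in Lemma A.1(c). Every $h\in\mathcal C$ equals $f-\tau s$ for some $(f,\tau)\in\mathcal P$. Hence for some $i$,
$$\kappa_h\le e^{s+\epsilon}e^{f_i-\tau_is}.$$
By Lemma A.5 and the definition of $w$,
$$\sup_{\mathbf y}w(\mathbf y)\mathcal B(\mathbf y)^TM^{-1}\mathcal B(\mathbf y)\le Ce^{(s+2\epsilon)q}\le Cne^{-cq}.$$

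The matrix Chernoff inequality (Tropp (2012)) concerns independent positive semidefinite $K\times K$ matrices of norm at most $R$ whose expected sum is $\succeq\mu I$. It states that the sum is $\succeq(1-\delta)\mu I$ except with probability at most $Ke^{-\delta^2\mu/(2R)}$. Apply it to the matrices $W_jw(\mathbf X_j)M^{-1/2}\mathcal B_j\mathcal B_j^TM^{-1/2}$, with $\mu=n\omega$ and $R=Cne^{-cq}$. Since $K=k^q$ and $w\le1$, the result follows. □

*Proof of Theorem 1.* Write
$$\mathcal V(a;s)=\sup_{(f,\tau)\in\mathcal P}e^{-(1+\tau)sq}\|a\|_f^2,$$
so that $V_n(\mathbf x)=\mathcal V(\mathcal B(\mathbf x);q^{-1}\log n)$. By Lemma A.1(b), there is $\tau_0$ such that the supremum may be restricted to $\tau\le\tau_0$ for all $s$ near $\gamma$. Changing $s$ by $\delta$ therefore changes $\mathcal V$ by a factor of at most $e^{(1+\tau_0)|\delta|q}$. By Lemma A.1(c), the supremum may also be restricted to a fixed finite set at the cost of a factor $e^{\epsilon q}$.

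*Upper bounds.* Let $S_{\mathbf z}=\sum_i1(\mathbf Z_i=\mathbf z)\mathcal B_i\mathcal B_i^T$ and $S_L=\sum_iL_i\mathcal B_i\mathcal B_i^T$, where $L_i=L(\mathbf Z_i,\mathbf z,\lambda)$. Then $S_L\succeq S_{\mathbf z}$ for every $\lambda$. Fix $s\in(\log k,\gamma)$. By Lemma A.6, with probability tending to one, $S_{\mathbf z}\succeq cnM$ for all $\mathbf z$. On this event (1) has a unique solution. Since $L_i^2\le L_i$, Lemma A.5 gives, for all $a$ and $\lambda$,
$$\operatorname{Var}\{a^T\hat\beta(\mathbf z)\mid\text{design}\}\le Ca^TS_L^{-1}a\le Cn^{-1}a^TM^{-1}a\le Ce^{\epsilon q}\mathcal V(a;s).$$
Taking $s$ near $\gamma$ and $\epsilon$ small proves (i).

The integrated variance is the sum of these variances over the coordinate vectors $a=e_1,\dots,e_K$. Bound the finite supremum by a sum and use $\sum_j\|e_j\|_f^2=(\int\kappa_f)^q$. This gives the upper bound in (iii).

*Lower bounds.* For every $\lambda$ we have $a^T\hat\beta(\mathbf z)=\sum_i\omega_iY_i$ with $\sum_i\omega_i\mathcal B_i=a$. If $a^Tu=1$, then $\sum_i\omega_iu(\mathbf X_i)=1$. By Cauchy–Schwarz,
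$$\operatorname{Var}\{a^T\hat\beta(\mathbf z)\mid\text{design}\}\ge c\sum_i\omega_i^2\ge c/\varphi_n(a).\tag{A.3}$$
For each fixed pair in $\mathcal P$ and nonrandom $a\ne0$, Lemma A.4 gives
$$\varphi_n(a)=O_p(n^{1+\tau}\|a\|_f^{-2}).\tag{A.4}$$
Applying this to finitely many pairs proves (ii).

For (iii), put $d_j=n^{-1-\tau}\|e_j\|_f^2$. Then
$$\Big(\sum_jd_j\Big)^2\le\sum_j\varphi_n(e_j)^{-1}\cdot\sum_jd_j^2\varphi_n(e_j).$$
By Lemma A.4 the last sum has mean at most $C\sum_jd_j$. Since $\sum_jd_j=n^{-1-\tau}(\int\kappa_f)^q$, Markov's inequality and (A.3) give the lower bound in (iii). □

*Proof of Theorem 2.* For (ii), choose a pair with $\int\log(\kappa_f/\kappa)\,dQ>\tau\gamma$. By (A.4), with probability tending to one,
$$\varphi_n(\mathcal B(\mathbf x_n))^{-1}\ge n^{c-1}\prod_l\kappa(x_{n,l}).\tag{A.5}$$
Now apply (A.3).

For (i), fix numbers with $\max\{\gamma(Q),\log k\}<s_0<s_1<s<\gamma$. Take $(f_i,\tau_i)$, $\mathcal C$, $w$ and $M$ from Lemma A.6, and let $\bar\tau=\max_i\tau_i$. Put $v=\mathcal B(\mathbf x_n)/\|\mathcal B(\mathbf x_n)\|$. Then $v(\mathbf y)^2$ is a product probability density.

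*Step 1: the product weights.* For pairs in $\mathcal P$ with $0<\tau\le\bar\tau$, Lemma A.1(a) gives $0\preceq H_f-I\preceq C\tau I$. The functions $\tau^{-1}\log(\kappa_f/\kappa)$ are therefore uniformly Lipschitz. Their averages over the coordinates of $\mathbf x_n$ thus converge uniformly to their $Q$-integrals. For large $n$, all such pairs satisfy
$$\|v\|_f^2\le e^{q\tau s_0}.\tag{A.6}$$
Apply (A.6) to $(\theta f_i,\theta\tau_i)$ and differentiate at $\theta=0$. This gives $\int v^2f_i^\oplus\le q\tau_is_0$. Let
$$A=\{\mathbf y:f_i^\oplus(\mathbf y)\le q\tau_is_1\text{ for all }i\}.$$
Hoeffding's inequality gives $\int_{A^c}v^2\le Ce^{-cq}$. On $A$ we have $w=1$ and $v(\mathbf y)^2\le\prod_l\kappa(y_l)\le e^{qs_1}$.

*Step 2: the weight $w$.* Put $a=\int_{A^c}v\mathcal B=v-\int_Av\mathcal B$. Each $h\in\mathcal C$ equals $f-\tau s$, where $(f,\tau)$ is a convex combination of $(0,0)$ and the $(f_i,\tau_i)$. By (A.1) and (A.6), the two expressions for $a$ give
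$$\|a\|_h^2\le\int_{A^c}v^2e^{h^\oplus}\le Ce^{-cq}\bar\kappa^{\tau q},\qquad
\|a\|_h\le\|v\|_h+\Big(\int_Av^2e^{h^\oplus}\Big)^{1/2}\le2e^{-q\tau(s-s_1)/2}.$$
Use the first bound when $\tau\log\bar\kappa\le c/2$ and the second otherwise. Then $\max_{h\in\mathcal C}\|a\|_h^2\le Ce^{-c'q}$ for some $c'>0$. Lemma A.5, with the same $\mathcal C$ and with $\epsilon<c'$, gives $a^TM^{-1}a\to0$. By (A.1), $(v-a)^TM^{-1}(v-a)\le\int_Av^2\le1$. Hence $v^TM^{-1}v\le1+o(1)$.

*Step 3: the sample.* Let $W_i=L_i/EL_i$, which is bounded by (B2), and let $\hat G=n^{-1}\sum_iW_i\mathcal B_i\mathcal B_i^T$. Under (B4), $E\hat G=I$ and Lemma A.6 applies with $\omega=1$. So $v^T\hat G^{-1}v\le1+o_p(1)$. For $d=\hat G^{-1}v-v$,
$$0\le d^T\hat Gd=v^T\hat G^{-1}v-2+v^T\hat Gv\le v^T\hat Gv-1+o_p(1).$$
The variable $v^T\hat Gv-1$ has mean zero. Its negative part is bounded by one and, by the last display, tends to zero in probability. It therefore tends to zero in mean, and $d^T\hat Gd=o_p(1)$.

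Finally, with $\sigma_i=\sigma(\mathbf X_i,\mathbf Z_i)$,
$$\frac{\sqrt n\,\hat g_\varepsilon(\mathbf x_n,\mathbf z)}{\|\mathcal B(\mathbf x_n)\|}=\frac1{\sqrt n}\sum_iW_i\sigma_i\varepsilon_i\{v(\mathbf X_i)+d(\mathbf X_i)\}.$$
The term containing $d$ has conditional variance at most $Cd^T\hat Gd=o_p(1)$. The term containing $v$ has variance $n\sigma_n^2/\|\mathcal B(\mathbf x_n)\|^2$, which is bounded away from zero and infinity. It satisfies Lindeberg's condition, because $\int_{A^c}v^2\to0$, $v^2\le e^{qs_1}=o(n)$ on $A$, and (B3) holds. This proves (i). □

*Proof of Theorem 3.* The pairs $(\theta\log\kappa,\theta)$ with $0<\theta\le1$ belong to $\mathcal P$, so $\sup_t\gamma(\delta_t)\ge\gamma^*$. Conversely, consider the pairs for which
$$f-\tau\gamma^*\le\theta(\log\kappa-\gamma^*)\quad\text{for some }\theta\in[0,1].$$
They form a convex set containing $(0,0)$. By (5), each of them satisfies
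$$\kappa_f\le e^{(\tau-\theta)\gamma^*}\kappa_{\theta\log\kappa}\le e^{\tau\gamma^*}\kappa .\tag{A.7}$$
The image of such a pair under (3) thus lies in the same set, with $\theta=1$. So (A.7) holds throughout $\mathcal P$, and $\gamma(Q)\le\gamma^*$ for all $Q$.

Put $A_\kappa=\int bb^T\log\kappa$. As $\theta\to0$,
$$H_{\theta\log\kappa}=I+\theta A_\kappa+O(\theta^2).\tag{A.8}$$
On each knot interval $\kappa$ is a polynomial of degree $2m-2>0$, and $\int\kappa=k$. Jensen's inequality therefore gives $k^{-1}\operatorname{tr}A_\kappa=k^{-1}\int\kappa\log\kappa>\log k$. With (A.8) this yields $\gamma_2>\log k$. By (A.7), $\gamma_2\le\max\{\log k,\gamma^*\}$, and hence $\gamma_2\le\gamma^*$.

Let $\Gamma$ be the largest eigenvalue of $A_\kappa$. For a spline $u$ of unit norm, Jensen's inequality gives $\int u^2\kappa^{-\theta}\ge e^{-\theta\Gamma}$. Thus $\gamma^*\le\Gamma$. Since $\kappa<\bar\kappa$ almost everywhere, $\Gamma<\log\bar\kappa$.

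*The case $N=0$.* Now $G$ is a space of polynomials, so $tb'(t)=Db(t)$ for some matrix $D$. Integrating $(tbb^T)'$ over $[0,1]$ gives $I+D+D^T=b(1)b(1)^T$. Therefore $(t\kappa)'=\{b(1)^Tb(t)\}^2$. Using $\kappa(1)=m^2$, $\int\kappa=m$, (A.8) and integration by parts,
$$\gamma(\delta_1)\ge m^{-2}\int(t\kappa)'\log\kappa=\log m^2-m^{-2}\int t\kappa'=2\log m-1+\frac1m .$$

*The case $N=0$, $m=2$.* Rescale to the uniform law on $[-1,1]$, so that $b=(1,\sqrt3t)^T$ and $\kappa=1+3t^2$. By symmetry $H_{\theta\log\kappa}$ is diagonal. Let $E_0$ and $E_1$ denote expectation under the densities $1$ and $3t^2$ on $[0,1]$. Put
$$\xi=\log4-\tfrac12-\log\kappa,\qquad d=\tfrac12-\tfrac{2\pi}{9\sqrt3}=0.0969\ldots$$
Direct integration gives $E_0\xi=3d$ and $E_1\xi=-d$.

The ratio in (5) is monotone in $t^2$, so only $t=0$ and $t=1$ matter. The bound $\gamma^*\le\log4-1/2$ is then equivalent to
$$\frac1{E_0e^{\theta\xi}}\le1\quad\text{and}\quad\frac1{4E_0e^{\theta\xi}}+\frac3{4E_1e^{\theta\xi}}\le1\qquad(0<\theta\le1).$$
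The first inequality holds because $E_0e^{\theta\xi}\ge e^{3d\theta}$.

For the second, under $E_1$ we have $\operatorname{Var}t=3/80$ and
$$\operatorname{Cov}(\xi,t)=\tfrac18+\tfrac{\log4}{12}-\tfrac{\pi}{6\sqrt3}=-0.0617\ldots$$
Cauchy–Schwarz gives $\operatorname{Var}\xi>0.1$. Since $\xi+d\ge-0.41$, Taylor's theorem gives
$$E_1e^{\theta\xi}\ge e^{-d\theta}\big(1+\tfrac12e^{-0.41}\theta^2\operatorname{Var}\xi\big)\ge e^{-d\theta}(1+0.033\theta^2).$$
Hoeffding's lemma gives $\frac14e^{-3d\theta}+\frac34e^{d\theta}\le e^{2d^2\theta^2}\le1+0.02\theta^2$. The left side of the second inequality is therefore at most
$$1+0.02\theta^2-\frac34\cdot\frac{0.033\theta^2}{1.033}\le1 .$$
This completes the proof. □

*Proof of Corollary 1.* Condition on the design. Let $\tilde\beta$ be the least squares coefficient from the pooled sample with weights $\sigma_i^{-2}$, and let $\mathbf R$ be its residual vector. Under Gaussian noise, $\tilde\beta$ and $\mathbf R$ are independent. An invariant selector is a function of $\mathbf R$. The estimator (1) is linear and reproduces splines, so $\hat\beta(\mathbf z)-\tilde\beta$ is also a function of $\mathbf R$.

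Given $\mathbf R$, the estimate $\hat g(\mathbf x_n,\mathbf z)$ is thus normal, with the same variance as $\mathcal B(\mathbf x_n)^T\tilde\beta$. The argument for (A.3) bounds this variance below by $c/\varphi_n(\mathcal B(\mathbf x_n))$. The result follows from (A.5), since $\sigma_n^2\le Cn^{-1}\prod_l\kappa(x_{n,l})$ for every $\lambda$. □

*Verification of Section 4.1.* The first and third rows of the table follow from Theorems 1–3. The last row follows from Theorem 1, because $\kappa_f\le4^{1+\tau}$ on $\mathcal P$ and $\kappa=4$ at the endpoints.

For the second row, the pair $(\frac12\log\kappa,\frac12)$ has $\int\kappa_f=1/J+1/(1-J/2)$, where $J=3^{-1/2}\operatorname{arsinh}\sqrt3$. This exceeds $2.928$, so $e^{\gamma_2}\ge2.928^{2/3}>2.04$.

In the other direction, $\psi(t)=(1,\,2\operatorname{sgn}(t)/\sqrt3)^T$ satisfies $\int\psi b^T=I$ and $\|\psi\|^2=7/3$. By (A.1), $\int\kappa_f=\operatorname{tr}H_f\le\frac73\int e^f$. The pairs with $\int e^f\le(7/3)^\tau$ form a convex set by Hölder's inequality. This set contains $(0,0)$ and is closed under (3), so $e^{\gamma_2}\le7/3$.

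Finally, let $a=\{(0,1)^T\}^{\otimes q}$. The smallest eigenvalue of $n^{-1}\sum_i\mathcal B_i\mathcal B_i^T$ is at most $\varphi_n(a)/n$. By (A.4) and (A.8), with $\theta$ small, this is exponentially small in probability whenever $\gamma<E_1\log\kappa=\log4-2\pi/(9\sqrt3)$. □
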